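# Rolling Recruitment with a Soft Target: Prophet Inequalities for Convex Losses and Order-Preserving Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recruitment model of Kehne, Procaccia and Wang, a committee makes one batch of offers, candidates accept independently, and missing a target headcount incurs a penalty. We study a committee that must decide on each candidate on arrival and receives no replies until the end. We allow any convex loss, normalized so that making no offers has objective zero. We also allow any common shock to the acceptance probabilities that preserves their order.

When candidates are drawn independently from known, finitely supported distributions, we give a policy that earns a $1/(3+\sqrt2)$ fraction of OPT, the expected objective of the best batch. Another policy loses at most $4\sqrt{u_{\max}\mathrm{OPT}}$, where $u_{\max}$ is the expected objective of the best single offer. For an unknown pool in random order, we obtain a constant fraction of OPT, and a loss of $O(u_{\max}^{1/3}\mathrm{OPT}^{2/3})$ given a constant-factor estimate of $\mathrm{OPT}/u_{\max}$. Both rates are optimal.

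Given an oracle for the expected penalty, we also give a polynomial-time approximation scheme for the batch problem. If shocks may reorder the candidates, no constant factor is possible online, or offline in polynomial time unless P = NP.

## 1 Introduction

A committee that admits on a rolling basis knows neither who will apply next nor who will accept the offers it has already made. Moreover, the replies tend to move together. A change in visa rules or in the job market affects every candidate, so the risk of an oversized class does not average out.

Kehne, Procaccia and Wang [13] proposed a natural objective for recruitment: the expected value of the candidates who accept, minus an expected penalty for missing a target. In their model, the whole pool is visible at once and replies are independent. We ask what can be guaranteed without these two assumptions.

There are two obstacles. First, the objective is a difference, so a small relative error in either term can erase it. Second, offers do not consume an additive resource. Under a steep penalty, a committee may be able to afford many long shots, or a few safe candidates, but not the long shots together with even one safe candidate. An early offer can therefore commit the committee to an entire strategy.

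### 1.1 Our results

We consider any convex loss that is zero when nobody accepts, and any common shock that preserves the order of the acceptance probabilities. The constants in our guarantees do not depend on the loss, its weight, the target, the shock, or the smallest acceptance probability.

- **Known distributions (Theorem 2).** For independently drawn candidates, there is a prophet inequality with ratio $1/(3+\sqrt2)>0.226$. The additive loss can be held to $4\sqrt{u_{\max}\mathrm{OPT}}$. Rolling offers are thus nearly optimal when no single candidate accounts for much of the optimum.
- **Random order (Theorem 3).** With no prior on the candidates, a constant ratio is still attainable. With a constant-factor estimate of $\mathrm{OPT}/u_{\max}$, the loss is $O(u_{\max}^{1/3}\mathrm{OPT}^{2/3})$.
- **Computation (Theorem 1).** Given an oracle for the expected penalty, the batch problem has a multiplicative polynomial-time approximation scheme (PTAS). Our online policies use it as a subroutine.
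- **Limits (Theorems 4 and 5).** Both rates are optimal, and the classical prophet ratio of $1/2$ is unattainable, even with independent replies. The order-preserving assumption cannot be dropped.

The results rest on one representation. Every batch determines nested quotas on acceptance probabilities, together with a price for each probability. For every set within the quotas, the prices bound the penalty from above, and for the original batch they are exact. Because the prices are monotone, we can control sampling error for all such systems at once, without a union bound.

### 1.2 Related work

The closest work is that of Kehne et al. [13]. For independent replies, they give an additive approximation scheme for the two-sided quadratic loss. For the one-sided linear loss, they analyze greedy rules whose guarantees degrade with the smallest probability $p_{\min}$. They also give a constant-factor algorithm with $1/p_{\min}$ in the exponent of its running time. Epstein and Ma [8] analyze value-ordered offers under the same linear loss, assuming a lower bound on values. Purohit et al. [21] study offers whose replies are observed along the way. Che and Koh [6] study the strategic effects of aggregate uncertainty in admissions. Delayed and uncertain acceptance in prophet problems is also the subject of recent work by Martinez et al. [18].

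Online selection is better understood when each selected item has a known size. For $k$ identical positions, the relative loss is $\Theta(k^{-1/2})$ both with known distributions [1, 10] and in random order [15]. Our results show that these two settings have different rates once acceptance is uncertain. For a hard knapsack constraint, Jiang et al. [12] obtain a ratio of about $0.319$, which is better than our constant in that special case. Barman et al. [4] study secretary problems with a convex cost of the total size.

We use several existing techniques. Our prices are the serial cost shares of Moulin and Shenker [20], in the multivariate form of Friedman and Moulin [9]. Our PTAS combines them with geometric grouping, as used for symmetric norms [5], and with the enumeration of profit shares of Chekuri and Khanna [7]. Once the quotas are fixed, we adapt the thresholds of Kleinberg and Weinberg [16], in the ex-ante form of Lee and Singla [17], and the re-solving rule of Kesselheim et al. [14].

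## 2 Problem Formulation

Each candidate $i\in[n]$ has a value $x_i\in\mathbb R$ and an acceptance probability $p_i\in(0,1]$. A hidden random state $\xi$ describes the market. Given $\xi$, the acceptance indicators $Z_i$ are independent, with
$$\mathbb P(Z_i=1\mid\xi)=g(p_i,\xi),\qquad \mathbb E\,g(p,\xi)=p,\qquad g(0,\xi)=0.$$
We assume that the shock is *order-preserving*, meaning that $g(\cdot,\xi)$ is nondecreasing for every $\xi$. Examples include independent replies, a common random shift in log-odds, and a one-factor Gaussian copula with equal loadings.

For a set of offers $S$, let $|S_Z|=\sum_{i\in S}Z_i$. As in [13], the objective for a target $M$ and a weight $\lambda\ge0$ is
$$U(S):=\sum_{i\in S}p_ix_i-\lambda V(S),\qquad V(S):=\mathbb E\,\rho(|S_Z|,M).$$
We assume that $\rho(\cdot,M)$ is convex and that $\rho(0,M)=0$. This holds for the one-sided losses $L_1^+(k,M)=(k-M)_+$ and $L_2^+(k,M)=(k-M)_+^2$. For a two-sided loss we subtract $\rho(0,M)$, so our guarantees then concern the gain over making no offers.

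The penalty $V(S)$ depends only on the multiset $p_S:=\{p_i\}_{i\in S}$, and we also apply $V$ to multisets. The function $V$ is known to the committee. In running times, evaluating it on a multiset of input probabilities counts as one step. If the states are listed explicitly, an evaluation takes polynomial time, by the recursion of [13, Lemma 5] in each state.

A *rolling policy* sees the pairs $(x_i,p_i)$ one at a time and decides irrevocably whether to make each offer. It observes neither $\xi$ nor any reply. We consider two settings.

- **Known distributions.** The pairs are drawn independently of each other and of $\xi$, from known distributions with finite support. The arrival order is arbitrary and fixed in advance.
- **Random order.** The pool is fixed and unknown, its size is known, and it arrives in uniformly random order.

Let $u_i:=U(\{i\})$. Our benchmarks are
$$\mathrm{OPT}:=\mathbb E\max_{S\subseteq[n]}U(S),\qquad u_{\max}:=\mathbb E\max\{0,u_1,\dots,u_n\},$$
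where the expectations are over the pool when it is random. Thus OPT sees all the candidates, but not their replies. The *regret* of a policy with output $S$ is $\mathrm{OPT}-\mathbb E\,U(S)$.

## 3 Theoretical Results

### 3.1 Quotas and tariffs

A *profile* $b$ is a finite multiset of probabilities, with zeros ignored. Its *quota* at $t\in(0,1]$ is $n_b(t):=|\{j:b_j\ge t\}|$. We write $b'\preceq b$ if $n_{b'}(t)\le n_b(t)$ for all $t$, and we say that $S$ *fits* $b$ if $p_S\preceq b$. The sets that fit $b$ form a matroid, since the quota constraints are nested.

We isolate the interaction between offers by setting
$$W(b):=\lambda V(b)-\lambda\sum_jV(\{b_j\}),\qquad\text{so that}\qquad U(S)=\sum_{i\in S}u_i-W(p_S).$$
Let $b\wedge t$ denote $b$ with every entry capped at $t$. To define prices, we raise this cap from zero and divide each increase in $W$ equally among the entries that are still rising. Formally, the *tariff* $a_b$ satisfies $a_b(0)=0$ and
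$$a_b(t')-a_b(t)=\frac{W(b\wedge t')-W(b\wedge t)}{n_b(t')}\tag{1}$$
whenever $0\le t<t'\le\max b$ and no entry of $b$ lies in $(t,t')$. We set $a_b(t)=\infty$ for $t>\max b$. The *net value* of candidate $i$ is $w_b(i):=u_i-a_b(p_i)$, and $w_b(S):=\sum_{i\in S}w_b(i)$.

**Proposition 1.** *For every convex loss and order-preserving shock, the following hold.*

*(a) The tariff $a_b$ is nonnegative and nondecreasing. For $t\le\max b$, it agrees with $a_{b\wedge t}$ on $[0,t]$.*

*(b) If $b'\preceq b$, then $a_{b'}\le a_b$ on $[0,\max b']$.*

*(c) If $S$ fits $b$, then $U(S)\ge w_b(S)$, with equality when $b=p_S$.*

The proof is in Appendix A.5. By part (c), once a good profile is known, it remains only to maximize an additive function over a matroid. The difficulty is to find that profile, and to find it before the pool is visible.

### 3.2 A single batch

We first treat the offline problem. Algorithm 1 builds a profile from the lowest probabilities upward. It guesses how much net value each group of offers should supply, and meets each guess with probabilities as low as possible. By Proposition 1, this can only reduce the prices paid by later groups.

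> **Algorithm 1** GROUPSCAN
>
> **Require:** A pool sorted so that $p_1\le\dots\le p_n$; accuracy $\epsilon\in(0,1)$
>
> **Ensure:** $S\subseteq[n]$ with $U(S)\ge(1-\epsilon)\mathrm{OPT}$
>
> 1. If $u_{\max}=0$, return $\emptyset$. Set $q=\lceil2/\epsilon\rceil$, $r_1=1$ and $r_{j+1}=r_j+\lfloor r_j/q\rfloor+1$.
> 2. Enumerate $s\in[n]$. Cut $\{1,\dots,s\}$ into blocks starting at $r_1,r_2,\dots$. Let $k_1,\dots,k_J$ be their sizes, from the last block to the first.
> 3. Enumerate $\Gamma\in\{2^ku_{\max}:0\le k\le\log_2n\}$ and $z\in\mathbb Z_{\ge0}^J$ with $\sum_jz_j\le2qJ$.
> 4. Set $h_0=0$. For $j=1,\dots,J$:
>    - Let $\beta_j(h)$ consist of $k_l$ copies of $p_{h_l}$ for each $l<j$, and $k_j+\dots+k_J$ copies of $p_h$.
>    - Let $h_j$ be the least $h>h_{j-1}$ for which some $S_j\subseteq\{h_{j-1}+1,\dots,h\}$ has $|S_j|\le k_j$ and $w_{\beta_j(h)}(S_j)\ge z_j\Gamma/(qJ)$. If there is none, abandon this run.
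> 5. Return the best set $S_1\cup\dots\cup S_J$ among the completed runs.

**Theorem 1.** *For every convex loss with $\rho(0,M)=0$ and every order-preserving shock, GROUPSCAN returns a set with $U(S)\ge(1-\epsilon)\mathrm{OPT}$. It uses $n^{O(\epsilon^{-1}\log(2/\epsilon))}$ arithmetic operations and evaluations of $V$.*

The proof is in Appendix A.6.

### 3.3 Rolling offers with known distributions

Our policies begin with a rehearsal. They simulate a pool, solve its batch problem, and keep only the profile of the solution. We show that this profile also serves the real pool, even though it was chosen to suit the simulated one.

**Theorem 2.** *Consider known distributions, a convex loss with $\rho(0,M)=0$, and an order-preserving shock.*

*(a) Some rolling policy satisfies $\mathbb E\,U(S)\ge\mathrm{OPT}/(3+\sqrt2)$.*

*(b) For every $\epsilon\in(0,1]$, some rolling policy satisfies $\mathbb E\,U(S)\ge(1-\epsilon)\mathrm{OPT}-3u_{\max}/\epsilon$. In particular, regret at most $4\sqrt{u_{\max}\mathrm{OPT}}$ is attainable.*

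*For any fixed $\delta>0$, these policies can be implemented in polynomial time, given $\epsilon$ and an oracle for $V$, with OPT replaced by $(1-\delta)\mathrm{OPT}$ in the bounds on $\mathbb E\,U(S)$.*

The proof is in Appendix A.7.

### 3.4 Rolling offers in random order

Without a prior, we rehearse on the first few arrivals, replicated to the size of the full pool.

**Theorem 3.** *Consider random order, a convex loss with $\rho(0,M)=0$, and an order-preserving shock. For every $\epsilon=1/q$ with integer $q\ge8$, some rolling policy satisfies*
$$\mathbb E\,U(S)\ge(1-8\epsilon)\mathrm{OPT}-3u_{\max}/\epsilon^2 .$$
*For fixed $\epsilon$, it runs in polynomial time given an oracle for $V$. Consequently, a universal constant fraction of OPT is attainable. If $\mathrm{OPT}/u_{\max}$ is known within a constant factor, regret $O(u_{\max}^{1/3}\mathrm{OPT}^{2/3})$ is attainable.*

The proof is in Appendix A.8.

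### 3.5 Limits

The next bounds hold already for the replies and the loss studied in [13].

**Theorem 4.** *Consider independent replies and the $L_1^+$ loss.*

*(a) With known distributions, no ratio greater than $4/9$ can be guaranteed, even for $M=1$.*

*(b) With known distributions, for every $M$ there is an instance with $u_{\max}=\Theta(1)$ and $\mathrm{OPT}=\Theta(M)$ on which every policy has regret $\Omega(M^{1/2})$.*

*(c) In random order, for every large $M$ there are two pools of equal size, each with $u_{\max}=1$ and $\mathrm{OPT}=\Theta(M)$, such that every policy has regret $\Omega(M^{2/3})$ on one of them.*

The larger exponent in part (c) is the cost of having to choose between incompatible strategies while still learning the pool. Finally, we show that it is not enough for a shock to move all candidates in the same direction.

**Theorem 5.** *Suppose that candidate $i$ accepts with conditional probability $g_i(\xi)$, where $\xi$ is real and each $g_i$ is nondecreasing, but different curves may cross. Consider the $L_1^+$ loss with $M=1$ and explicitly listed states. For every fixed $\epsilon>0$, approximating the best batch within a factor of $n^{1-\epsilon}$ is NP-hard. With known distributions, no constant ratio can be guaranteed, regardless of running time.*

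The proofs are in Appendices A.9 and A.10.

## 4 Discussion

Our policies have a simple form. They cap the number of offers above each acceptance probability and charge each candidate a price that rises with that probability. Once the caps and prices are set, the committee need not consult the loss or the market model again.

The same method accommodates hard constraints. Consider any family of feasible profiles that is closed downward under $\preceq$, given by a membership test. One example is the family satisfying $\mathbb P(|S_Z|>M)\le\delta$. We discard candidates who are infeasible alone, and let GROUPSCAN return only feasible sets. The run analyzed in Appendix A.6 fits the optimal profile, and each online output has at most one member or fits the profile of a feasible batch. Theorems 1–3 therefore continue to hold.

We have not determined the best prophet ratio, which lies between $1/(3+\sqrt2)$ and $4/9$. Our constant for random order is small and has not been optimized. We also assume that the expected penalty is known. Estimating it from past recruitment cycles is a separate problem, particularly when rare events carry large penalties.

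## A Proofs

### A.1 Preliminaries

Our positive results use convexity and the form of the shock only through the following lemma.

**Lemma 1 (Increasing Differences).** *Fix $0\le t<t'\le1$, and let $d(b):=W(b\cup\{t'\})-W(b\cup\{t\})$, with unions taken as multisets. If $b'\preceq b$, then $0\le d(b')\le d(b)$.*

We next define a fractional problem for a fixed profile. A *type* $e$ carries a pair $(u_e,p_e)$ and has net value $w_b(e)=u_e-a_b(p_e)$. For nonnegative masses $m=(m_e)$ on finitely many types, let
$$X_b(m):=\max\Big\{\sum_ew_b(e)y_e\;:\;0\le y_e\le m_e,\ \ \sum_{e:p_e\ge t}y_e\le n_b(t)\ \text{ for all }t\Big\}.$$
Only types with $w_b(e)>0$ receive variables. Scaling a feasible solution shows that
$$X_b(\gamma m)\ge\gamma X_b(m)\qquad\text{for }\gamma\in[0,1].\tag{2}$$
The quota constraints form an interval matrix, so the program has an integral optimum when $m$ is integral. In that case, by Proposition 1(c), $X_b(m)$ is at most the batch optimum of the pool with $m_e$ copies of each type. Conversely, every batch $S$ from that pool satisfies $U(S)\le X_{p_S}(m)$.

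The key lemma compares two mass vectors for all profiles simultaneously. Let $Q_{\tau,t}:=\{e:u_e>\tau,\ p_e\le t\}$, and define
$$\Delta(m,m'):=\int_0^\infty\max_{t\in[0,1]}\big(m(Q_{\tau,t})-m'(Q_{\tau,t})\big)\,d\tau .$$
The integrand is nonnegative, since $Q_{\tau,0}=\emptyset$.

**Lemma 2 (Uniform Comparison).** *For every profile $b$, we have $X_b(m)\le X_b(m')+\Delta(m,m')$.*

For each $\tau$, the integrand is the maximum of a one-dimensional walk. The next two lemmas bound such maxima.

**Lemma 3 (Fluctuation Bound).** *Suppose that each of several independent sources places at most one point in a finite ordered set. For a prefix $I$, possibly empty, let $N(I)$ count the points in $I$, and let $\mu(I)=\mathbb E\,N(I)$. For $\epsilon\in(0,1]$,*
$$\mathbb E\max_I\big(N(I)-(1+\epsilon)\mu(I)\big)\le\frac1{2\epsilon},\qquad\mathbb E\max_I\big((1-\epsilon)\mu(I)-N(I)\big)\le\frac1{2\epsilon}.$$

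**Lemma 4 (Subsampling).** *Let $m$ put unit mass on each of $n$ candidates, all with $u_i\le u_{\max}$. Let $A$ be a uniformly random subset of size $\ell\ge1$, and let $m_A$ put mass $n/\ell$ on each member of $A$. For $\epsilon\in(0,1]$, both $\mathbb E\,\Delta(m_A,(1+\epsilon)m)$ and $\mathbb E\,\Delta((1-\epsilon)m,m_A)$ are at most $nu_{\max}/(2\epsilon\ell)$.*

Finally, two of our policies *mark* some candidates and make an offer to each marked candidate who still fits $b$. The offers form a matroid basis of the marked set. Hence, in any arrival order, the number of marked candidates who are refused is
$$\max_t\big(|\{i\text{ marked}:p_i\ge t\}|-n_b(t)\big)_+.\tag{3}$$
Indeed, at least this many must be removed to fit $b$, and removing this many of highest probability suffices.

### A.2 Proof of Lemma 1

Consider raising one entry from $t$ to $t'$ and another from $s$ to $s'\ge s$. Condition on $\xi$ and on the number $N$ of acceptances from all other entries. The mixed second difference of the expected loss is
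$$\big(g(t',\xi)-g(t,\xi)\big)\big(g(s',\xi)-g(s,\xi)\big)\big(\rho(N+2,M)-2\rho(N+1,M)+\rho(N,M)\big).$$
The first two factors are nonnegative because the shock preserves order, and the third is nonnegative by convexity. The singleton terms in $W$ do not affect mixed differences. Thus $d(b)$ does not decrease when an entry of $b$ is raised.

If $b'\preceq b$, then after sorting and padding with zeros, $b$ is obtained from $b'$ by raising entries. Since $d(\emptyset)=0$, the lemma follows. $\square$

### A.3 Proof of Lemma 2

It suffices to impose the quotas at the finitely many probabilities that occur in $m$ or $m'$. Give these constraints multipliers $z_t\ge0$, and let $\phi_z(p):=a_b(p)+\sum_{t\le p}z_t$. By linear programming duality,
$$X_b(m)=\min_{z\ge0}\Big\{\sum_tz_tn_b(t)+\sum_em_e\big(u_e-\phi_z(p_e)\big)_+\Big\}.$$
Let $z$ attain the minimum for $m'$. Using the same $z$ for $m$ gives
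$$X_b(m)-X_b(m')\le\sum_e(m_e-m'_e)\big(u_e-\phi_z(p_e)\big)_+\overset{(i)}{=}\int_0^\infty\sum_e(m_e-m'_e)\,\mathbb 1\{\phi_z(p_e)\le\tau<u_e\}\,d\tau,$$
where step (i) uses $\phi_z\ge0$. By Proposition 1(a), $\phi_z$ is nondecreasing. For each $\tau$, the types selected by the indicator therefore form a set $Q_{\tau,t}$. Hence the integral is at most $\Delta(m,m')$. $\square$

### A.4 Proofs of Lemmas 3 and 4

**Reduction to a Poisson process.** Let $A$ be the set of occupied (source, position) pairs, and identify a prefix with the pairs whose positions lie in it. Both maxima in Lemma 3 have the form
$$h(A)=\max_I\big(\sigma|A\cap I|+c_I\big),\qquad\sigma\in\{1,-1\}.$$
For any sets $A,B$ and prefixes $I\subseteq I'$, we have
$$|(A\cup B)\cap I|+|A\cap B\cap I'|\ \le\ |A\cap I|+|B\cap I'|\ \le\ |A\cap B\cap I|+|(A\cup B)\cap I'|.$$
Applying this to the prefixes that attain $h(A)$ and $h(B)$ shows that $h$ is supermodular for either sign.

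Fix all sources but one, and regard $h$ as a function of that source's pairs. Supermodularity gives
$$h(A)\ge h(\emptyset)+\sum_{e\in A}\big(h(\{e\})-h(\emptyset)\big),$$
with equality when $|A|\le1$. Replacing the source's mutually exclusive indicators by independent indicators with the same means therefore cannot decrease $\mathbb E\,h$. We do this for every source.

Next, $h$ extends to a function that is convex in each count. A convex function $\psi$ satisfies $\psi(k)\ge\psi(0)+k(\psi(1)-\psi(0))$ for integers $k\ge0$, with equality for $k\le1$. So we may also replace each indicator by a Poisson variable with the same mean. The prefix counts are then jointly distributed as $\Pi(\mu(I))$, where $\Pi$ is a Poisson process of rate one.

**Bounding the maxima.** For the first bound, we use the Pollaczek–Khinchine formula for a queue with unit jobs [2], which gives
$$\mathbb E\sup_{s\ge0}\big(\Pi(s)-(1+\epsilon)s\big)=\frac1{2\epsilon}.$$
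For the second, the process $\exp\big(2\epsilon((1-\epsilon)s-\Pi(s))\big)$ is a supermartingale, because $2\epsilon(1-\epsilon)+e^{-2\epsilon}-1\le0$. By the maximal inequality, $\sup_s((1-\epsilon)s-\Pi(s))$ exceeds $x$ with probability at most $e^{-2\epsilon x}$. Integrating over $x$ proves Lemma 3.

**Sampling without replacement.** We use Hoeffding's comparison [11]. Draw $\ell$ candidates with replacement, and extend the set of drawn candidates uniformly to a set $A$ of size $\ell$. Then $A$ is uniform. By symmetry, given $A$, each member has expected multiplicity one among the draws.

Since $\Delta$ is convex in each argument, Jensen's inequality allows us to replace $A$ by the independent draws. For each $\tau<u_{\max}$, apply Lemma 3 to the draws with $u_i>\tau$, ordered by probability, and multiply by $n/\ell$. The integrand vanishes for larger $\tau$. This proves Lemma 4. $\square$

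### A.5 Proof of Proposition 1

Let $b'\preceq b$. Take $t<t'\le\max b'$ such that neither profile has an entry in $(t,t')$. We pass from $b\wedge t$ to $b\wedge t'$ by raising $n_b(t')$ entries from $t$ to $t'$, one at a time. The $j$th step increases $W$ by $d(b^{(j)})$, where $b^{(j)}$ consists of all entries other than the one being raised. The quota of $b^{(j)}$ at $s$ is
$$n_b(s)-1\ \text{ for }0<s\le t,\qquad j-1\ \text{ for }t<s\le t',\qquad0\ \text{ for }s>t'.$$
The same description applies to $b'$. Hence $b^{(j)}\preceq b^{(j+1)}$ and $b'^{(j)}\preceq b^{(j)}$ whenever these profiles are defined. Writing $k'=n_{b'}(t')\le k=n_b(t')$, Lemma 1 gives
$$0\le\frac1{k'}\sum_{j\le k'}d(b'^{(j)})\le\frac1{k'}\sum_{j\le k'}d(b^{(j)})\le\frac1k\sum_{j\le k}d(b^{(j)}).$$
By (1), this says that $0\le a_{b'}(t')-a_{b'}(t)\le a_b(t')-a_b(t)$. Summing over consecutive intervals proves part (b), and taking $b'=b$ proves the first claim of part (a). The second claim holds because (1), restricted to $[0,t]$, involves only $b\wedge t$.

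Now multiply (1) by $n_b(t')$ and sum over consecutive distinct entries of $b$, starting at zero. This gives $\sum_ja_b(b_j)=W(b)$, so $U(S)=w_{p_S}(S)$. Combining this identity with part (b) proves part (c). $\square$

### A.6 Proof of Theorem 1

Let $S^*$ be optimal, let $b^*=p_{S^*}$, and write $w=w_{b^*}$. Every $i\in S^*$ has $w(i)\ge0$, since otherwise Proposition 1(c) would show that removing $i$ improves the objective. Also $w(i)\le u_i$, so $u_{\max}\le\mathrm{OPT}\le nu_{\max}$. We may assume that $u_{\max}>0$.

**Thinning and rounding the optimum.** Rank $S^*$ by decreasing index, so that rank one has the highest probability. Delete the residue class of ranks modulo $q$ with the least total net value. The remaining set $S'$ satisfies $w(S')\ge(1-1/q)\mathrm{OPT}$.

Rank $S'$ in the same way and cut it into the blocks of Step 2 for $s=|S'|$. Call the blocks $G_1,\dots,G_J$ in increasing order of probability, so that $|G_j|=k_j$. Let $h_j^*$ be the largest index in $G_j$. Let $\hat b$ consist of $k_j$ copies of $p_{h_j^*}$ for each $j$.

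We claim that $\hat b\preceq b^*$. Consider a block that starts at rank $r$ in $S'$. Its ranks are at most $r+\lfloor r/q\rfloor$. If its top member has rank $R$ in $S^*$, then at least $\lfloor R/q\rfloor$ of the first $R$ ranks were deleted. Hence
$$R\ge r+\lfloor R/q\rfloor\ge r+\lfloor r/q\rfloor .$$
Each entry of $\hat b$ from this block is therefore at most the entry of the same rank in $b^*$, proving the claim.

**The correct run succeeds.** Consider the run with $s=|S'|$, with $\Gamma\le\mathrm{OPT}<2\Gamma$, and with $z_j=\lfloor qJ\,w(G_j)/\Gamma\rfloor$. These integers are nonnegative and sum to at most $2qJ$.

We show by induction that $h_j$ exists and $h_j\le h_j^*$, starting from $h_0=h_0^*=0$. Suppose this holds before round $j$. Then $G_j\subseteq\{h_{j-1}+1,\dots,h_j^*\}$ and $\beta_j(h_j^*)\preceq\hat b\preceq b^*$. By Proposition 1(b),
$$w_{\beta_j(h_j^*)}(G_j)\ge w(G_j)\ge z_j\Gamma/(qJ).$$
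So the scan stops no later than $h_j^*$.

Let $b=\beta_J(h_J)$. The set $S=\bigcup_jS_j$ fits $b$, and $b\wedge p_{h_j}=\beta_j(h_j)$ for every $j$. Therefore
$$U(S)\overset{(i)}{\ge}\sum_jw_b(S_j)\overset{(ii)}{=}\sum_jw_{\beta_j(h_j)}(S_j)\ge w(S')-\frac\Gamma q\ge\Big(1-\frac2q\Big)\mathrm{OPT},$$
where step (i) uses Proposition 1(c) and step (ii) uses Proposition 1(a).

**Runtime.** Since $r_{j+1}>(1+1/q)r_j$, we have $J\le1+q\log_2n$. For $n\ge2$, the number of vectors $z$ is
$$\binom{2qJ+J}{J}\le\big(e(2q+1)\big)^J=n^{O(q\log q)}.$$
Each run takes polynomial time. Tariffs are computed from (1), and $S_j$ is found by taking the largest positive net values. $\square$

### A.7 Proof of Theorem 2

We may assume that $u_{\max}>0$. Create one type $e$ for each candidate and each possible realization, and let $m_e$ be its probability. By splitting each type in two with a fair coin, we may assume that $m_e\le1/2$. Fix $\epsilon\in(0,1]$, and let $c=1+\epsilon$.

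**A single offer.** Let $T>0$ solve $T=\sum_i\mathbb E(u_i-T)_+$. Consider the standard policy that makes one offer, to the first candidate with $u_i>T$. If $\pi$ is the probability that it makes an offer, its expected objective is at least
$$\pi T+(1-\pi)\sum_i\mathbb E(u_i-T)_+=T.$$
In particular, $T\le u_{\max}\le\mathrm{OPT}$.

**Choosing the profile.** Simulate an independent pool, with counting vector $\tilde m$. Let $\tilde S$ be its optimal batch, and set $b=p_{\tilde S}$ and $X=X_b(cm)$. By Lemma 2,
$$U(\tilde S)\le X_b(\tilde m)\le X+\Delta(\tilde m,cm).$$
For $\tau\le T$, Lemma 3 bounds the expected integrand of $\Delta$ by $1/(2\epsilon)$. For $\tau>T$, it is at most $\sum_i\mathbb P(u_i>\tau)$, whose integral over that range is $T$. Hence
$$\mathbb E\,X\ge\mathrm{OPT}-\Big(1+\frac1{2\epsilon}\Big)T.\tag{4}$$

We now condition on $b$ and write $w=w_b$. Let $y$ be an optimal solution for $X_b(cm)$, so that $y_e\le cm_e\le1$. Both policies below refuse all types with $w(e)\le0$ and select a set that fits $b$. By Proposition 1(c), it suffices to bound their net value.

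#### A.7.1 Proof of Theorem 2(a)

Consider the matroid of sets of types that fit $b$, with rank function $\operatorname{rk}$. Lay out consecutive half-open intervals of lengths $y_e$, starting at zero, in decreasing order of $p_e$. Let $I$ contain the types whose intervals meet a uniformly shifted copy of $\mathbb Z$. Then $\mathbb P(e\in I)=y_e$, and $I$ fits $b$ because the quotas are integers.

Let $I_\tau=\{e\in I:w(e)>\tau\}$. For an independent set $A$, define
$$R(A):=\mathbb E_I\int_0^\infty\big(\operatorname{rk}(A\cup I_\tau)-|A|\big)\,d\tau,\qquad\theta(e\mid A):=\mathbb E_I\int_0^\infty\mathbb 1\{e\in\operatorname{span}(A\cup I_\tau)\}\,d\tau .$$
We have $R(\emptyset)=X$, and $\theta(e\mid A)$ is nondecreasing in $A$. For $e\notin A$, it equals $R(A)-R(A\cup\{e\})$ if $A\cup\{e\}$ is independent, and it is infinite otherwise.

Let $\alpha=1/(1+c)$. When type $e$ arrives and the current selection is $A$, the policy makes an offer if $w(e)>\alpha\,\theta(e\mid A)$. From now on, $A$ denotes the final selection. We split its net value into thresholds and surplus.

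**Thresholds.** The thresholds of the selected types telescope to $\alpha(X-R(A))$.

**Surplus.** Let $A_e\subseteq A$ be the selection just before the candidate to whom type $e$ belongs. It is independent of that candidate's realization. The expected surplus is therefore
$$\sum_em_e\,\mathbb E\big(w(e)-\alpha\theta(e\mid A_e)\big)_+\ \ge\ \frac1c\,\mathbb E\sum_ey_e\big(w(e)-\alpha\theta(e\mid A)\big)_+.\tag{5}$$
Fix $A$, and let $I'$ be an independent copy of $I$. Let $B\subseteq I'\setminus A$ have maximum net value subject to $A\cup B$ being independent. The greedy algorithm in the matroid contracted by $A$ shows that $\mathbb E_{I'}w(B)=R(A)$.

Since $A\cup B$ is independent, at most $\operatorname{rk}(A\cup I_\tau)-|A|$ members of $B$ lie in the span of $A\cup I_\tau$. Thus $\sum_{e\in B}\theta(e\mid A)\le R(A)$. It follows that
$$\sum_ey_e\big(w(e)-\alpha\theta(e\mid A)\big)_+\ge\mathbb E_{I'}\sum_{e\in B}\big(w(e)-\alpha\theta(e\mid A)\big)\ge(1-\alpha)R(A).$$
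Because $(1-\alpha)/c=\alpha$, the surplus (5) is at least $\alpha\,\mathbb E\,R(A)$. Adding the thresholds gives $\mathbb E\,w(A)\ge X/(1+c)$.

**Combining the policies.** After computing $b$, use this policy if $X/(1+c)\ge T$, and use the single-offer policy otherwise. The expected objective is then at least both $\mathbb E\,X/(2+\epsilon)$ and $T$. By (4),
$$\mathrm{OPT}\le\Big(3+\epsilon+\frac1{2\epsilon}\Big)\mathbb E\,U(S).$$
Taking $\epsilon=1/\sqrt2$ proves part (a).

#### A.7.2 Proof of Theorem 2(b)

Mark an arriving type $e$ with probability $y_e/(cm_e)$, and make an offer if it is marked and still fits. The expected net value of the marked candidates is $X/c$.

The expected number of marked candidates with probability at least $t$ is at most $n_b(t)/c$. Apply Lemma 3 in decreasing order of probability. By (3), the expected number of marked candidates who are refused is at most $1/(2\epsilon)$. Each has net value at most $T+(u_i-T)_+$, so their expected total is at most $T/(2\epsilon)+T$. Averaging over $b$ and using (4),
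$$\mathbb E\,U(S)\ge\frac{\mathbb E\,X}{1+\epsilon}-\Big(1+\frac1{2\epsilon}\Big)T\ge(1-\epsilon)\mathrm{OPT}-\Big(2+\frac1\epsilon\Big)T\ge(1-\epsilon)\mathrm{OPT}-\frac{3u_{\max}}\epsilon .$$
Taking $\epsilon=\sqrt{u_{\max}/\mathrm{OPT}}$ gives the regret bound.

**Runtime.** Computing $\tilde S$ with GROUPSCAN replaces OPT in (4) by any desired fixed fraction of it below one. The vector $y$ solves a linear program of polynomial size. The random set $I$ has at most one more outcome than there are types, and the integrands defining $\theta$ are step functions. The thresholds can therefore be computed exactly in polynomial time. In part (a), a close rational approximation of $1/\sqrt2$ suffices. $\square$

### A.8 Proof of Theorem 3

By inserting dummy candidates with $u_i=0$ at random positions, we may assume that $q$ divides $n$. Let $m$ be the counting vector of the pool, and let $b^*$ be the profile of an optimal batch.

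**Choosing the profile.** Refuse the set $A$ of the first $\epsilon n$ arrivals, and let $B$ be the rest of the pool. Form a pool with $q$ copies of each member of $A$. Its counting vector is $m_A$, in the notation of Lemma 4. Run GROUPSCAN on it with accuracy $\epsilon$, and let $b$ be the profile of the output.

Write $\mathbf 1_B=(1-\epsilon)m_B$ for the counting vector of $B$, and set
$$\Delta_1=\Delta((1-\epsilon)m,m_A),\qquad\Delta_2=\Delta(m_A,(1+\epsilon)m),\qquad\Delta_3=\Delta((1-\epsilon)m,m_B).$$
Lemma 2, inequality (2) and Theorem 1 give, for every outcome,
$$\begin{aligned}
X_{b^*}(m_A)&\ge(1-\epsilon)\mathrm{OPT}-\Delta_1,\\
X_b(m_A)&\ge(1-\epsilon)X_{b^*}(m_A),\\
(1+\epsilon)X_b(m)&\ge X_b(m_A)-\Delta_2,\\
X_b(\mathbf 1_B)&\ge(1-\epsilon)X_b(m_B)\ge(1-\epsilon)^2X_b(m)-\Delta_3.
\end{aligned}$$
The dependence of $b$ on $A$ causes no difficulty, since Lemma 2 holds for all profiles at once. By Lemma 4, each $\Delta_j$ has expectation at most $u_{\max}/(2\epsilon^2)$. Hence
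$$\mathbb E\,X_b(\mathbf 1_B)\ge(1-5\epsilon)\mathrm{OPT}-\frac{3u_{\max}}{2\epsilon^2}.\tag{6}$$

**Making offers.** Condition on $A$ and $b$, and let $n'=|B|$. Let $B_\ell$ be the first $\ell$ arrivals from $B$, and let $m^{(\ell)}$ put mass $n'/\ell$ on each of them. Make no offer while $\ell<\epsilon n'$.

At each later step, compute an optimal solution $y$ for $X_b(m^{(\ell)})$ by a rule that ignores arrival order. Mark the current candidate $i$ with probability $y_i\ell/((1+\epsilon)n')$. Make an offer if the candidate is marked and still fits.

Condition on $B_\ell$ and on all later arrivals and marks. The current candidate is then uniform in $B_\ell$. So the expected net value marked at this step is $X_b(m^{(\ell)})/((1+\epsilon)n')$. Applying Lemmas 2 and 4 to the pool $B$ gives
$$\mathbb E\,X_b(m^{(\ell)})\ge(1-\epsilon)X_b(\mathbf 1_B)-\frac{u_{\max}}{2\epsilon^2}.$$
There are between $(1-\epsilon)n'$ and $n'$ such steps. The total expected marked net value is therefore at least
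$$(1-3\epsilon)X_b(\mathbf 1_B)-\frac{u_{\max}}{2\epsilon^2}.\tag{7}$$

**Bounding the refusals.** Let $Y_\ell$ be the acceptance probability of the candidate marked at step $\ell$, or zero if none is marked. Under the same conditioning, for $t>0$,
$$\mathbb P(Y_\ell\ge t)\le\min\Big\{1,\frac{n_b(t)}{(1+\epsilon)n'}\Big\}.$$
Revealing the steps in reverse order, we can couple the $Y_\ell$ below independent variables that have exactly these tails. Expression (3) is nondecreasing in each $Y_\ell$. By Lemma 3, at most $1/(2\epsilon)$ marked candidates are refused in expectation, and each has net value at most $u_{\max}$. Combining this with (6) and (7) proves the stated inequality.

**Consequences.** The policy always has $U(S)\ge0$. With $\epsilon=1/16$, it earns at least $\mathrm{OPT}/2-768u_{\max}$. The classical secretary rule, applied to the values $(u_i)_+$, earns at least $u_{\max}/e$. Choosing between the two with a fair coin earns a universal constant fraction of OPT. For the regret bound, take $q$ of order $\max\{8,(\mathrm{OPT}/u_{\max})^{1/3}\}$. $\square$

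### A.9 Proof of Theorem 4

We specify each candidate by a probability $p_i$ and a reward $p_ix_i$. Since $M\ge1$, this reward equals $u_i$.

#### A.9.1 Proof of Theorem 4(a)

Let $M=1$ and $\lambda=\eta^{-5}$ for small $\eta>0$. Four candidates arrive in the following order.

| Candidate | Probability | Reward |
|---|---|---|
| 1 | $\eta^4$ | $1$ |
| 2 | $\eta^2$ | $1$ |
| 3 | $\eta^2$ | $2$ with probability $1/2$, otherwise $0$ |
| 4 | $1$ | $2/\sqrt\eta$ with probability $\sqrt\eta$, otherwise $0$ |

The pairs $\{1,2\}$ and $\{1,3\}$ incur penalty $\eta$. An offer that creates any other pair increases the penalty by at least $1/\eta$, whatever other offers are made. For small $\eta$ this exceeds every reward, so an optimal policy makes no such offer.

A policy that selects candidate 1 can add only one of candidates 2 and 3, and earns at most $2$ in expectation. A policy that refuses candidate 1 makes at most one offer. It also earns at most $2$, since candidates 2 and 3 are never worth more than $2$ and candidate 4 has mean reward $2$. On the other hand,
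$$\mathrm{OPT}\ge2+(1-\sqrt\eta)(5/2-\eta),$$
which tends to $9/2$ as $\eta\to0$.

#### A.9.2 Proof of Theorem 4(b)

This is the standard type of example for $M$ identical positions; see [10]. Let every $p_i=1$ and let $\lambda=3$. First, $M$ candidates arrive with reward $1$. Then $2M$ candidates arrive, each with reward $0$ or $2$ with equal probability. Exceeding $M$ offers is never profitable.

Let $H$ be the minimum of $M$ and the number of candidates with reward $2$. The best batch earns $M+H$. A policy that reserves $j$ positions for the second group earns at most
$$M-j+2\min\{j,H\}=M+H-|H-j|.$$
The choice of $j$ is independent of $H$, and $\min_j\mathbb E|H-j|=\Omega(\sqrt M)$ by the central limit theorem.

#### A.9.3 Proof of Theorem 4(c)

**The two pools.** Let $n=4M$ and $D=\lfloor M^{2/3}\rfloor$. A *safe* candidate has probability $1$ and reward $1$. A *risky* candidate has probability $\eta$ and reward $1/2$. Let $\lambda=\eta^{-M-1/2}$.

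Since $(k-M)_+\le\binom k{M+1}$, a set of risky candidates incurs penalty at most $2^n\sqrt\eta$. A set with more than $M$ members, at least one of them safe, incurs penalty at least $1/\sqrt\eta$. Choose $\eta$ so that the first bound is at most $1$ and the second exceeds $n$.

Pool $+$ has $2M+2D$ risky candidates, and pool $-$ has $2M-2D$. All other candidates are safe. The optimum is at least $M+D-1$ in pool $+$, and it equals $M$ in pool $-$.

**Early decisions are costly in one pool.** Let $\ell=\lfloor M^{2/3}/200\rfloor$. Among the first $\ell$ arrivals, let $H$ count the risky candidates, and let $K$ count those among them who receive offers.

In pool $+$, a final set containing a safe candidate earns at most $M$, and any other final set earns at most $M+D-(H-K)/2$. Since $\ell\le D$, the shortfall from the optimum is at least $(H-K)/2-1$.

In pool $-$, a final set containing a safe candidate earns at most $M-K/2$, and any other final set earns at most $M-D$. The shortfall is at least $K/2$.

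**The pools are hard to distinguish.** Let $M$ be large, and fix any history of fewer than $\ell$ arrivals. In both pools, the next arrival is risky with probability in $[1/4,3/4]$. The two probabilities differ by at most $4D/(n-\ell)\le2M^{-1/3}$.

Each step therefore contributes at most $\frac{16}3\cdot4M^{-2/3}\le22M^{-2/3}$ to the Kullback–Leibler divergence. By Pinsker's inequality, the distributions of the first $\ell$ arrivals are within $1/4$ in total variation. Since $0\le K\le\ell$, we obtain $\mathbb E_-K\ge\mathbb E_+K-\ell/4$. Also $\mathbb E_+H\ge\ell/2$. The two regrets sum to at least
$$\frac{\mathbb E_+H-\mathbb E_+K+\mathbb E_-K}2-1\ge\frac\ell8-1=\Omega(M^{2/3}).\qquad\square$$

### A.10 Proof of Theorem 5

**Encoding a graph.** Take a graph on $[n]$ with edges $e_1,\dots,e_m$, where $m\ge1$. Let $\eta=1/(mn^3)$ and $\alpha_k=\eta^{m-k}$ for $0\le k\le m$.

The state $\xi$ takes values in $[m]$. In state $k$, the endpoints of $e_k$ accept with probability $\alpha_k$, and all other candidates accept with probability $\alpha_{k-1}$. Every response curve is nondecreasing in $k$. Choose $\lambda$ and the distribution of $\xi$ so that $\lambda\,\mathbb P(\xi=k)=n/\alpha_k^2$. All these numbers have polynomial length.

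If $S$ contains the edge $e_k$, then state $k$ alone contributes a penalty of at least $n$. If $S$ is independent, then in state $k$ each pair in $S$ accepts with probability at most $\eta\alpha_k^2$. Since $(j-1)_+\le\binom j2$, the total penalty is at most $mn\binom n2\eta\le1/2$.

**The batch problem.** Give every candidate reward $1$. A set containing an edge has $U(S)\le0$, while an independent set has $|S|-1/2\le U(S)\le|S|$. An approximation for the batch problem thus yields one for maximum independent set, losing at most another factor of two. The latter problem is NP-hard to approximate within $n^{1-\epsilon}$ for every fixed $\epsilon>0$ [19], which proves the first claim.

**Rolling offers.** We embed the example of Babaioff et al. [3]. Take a complete multipartite graph with $r^r$ parts of size $r$. Each candidate independently has reward $1$ with probability $1/r$, and reward $0$ otherwise.

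With probability at least $1-1/e$, some part consists entirely of unit rewards. Hence $\mathrm{OPT}\ge(1-1/e)(r-1/2)$. Once a policy selects its first unit reward, it can finish with a positive objective only by staying in that part. The later arrivals in that part have expected total reward below $1$, so every policy earns less than $2$. Letting $r\to\infty$ completes the proof. $\square$
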